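# THE DEPTH OF THE BASIN OF A MINIMIZER OF AN EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper takes up the basins introduced in [1]. The basin of a minimizer $x^*$ consists of the points that can be joined to $x^*$ by finitely many descent segments, and we ask how many segments are needed. Let

$$F(x)=f(x)+\sum_{i=1}^{m'}\mu_i|c_i(x)|+\sum_{i=m'+1}^{m}\mu_i\max(0,-c_i(x)),\qquad \mu_i>0, \tag{0.1}$$

where $f$ and the $c_i$ are polynomials. Let $x^*$ be a strict local minimizer of $F$, and let $N(r)$ be the least number of segments that suffices for every point at distance $r$ from $x^*$. If $F(x)-F(x^*)\ge c\|x-x^*\|^\beta$ near $x^*$, with $c>0$ and $\beta\ge2$, then

$$N(r)=O(r^{2-\beta})\qquad (r\to0), \tag{0.2}$$

and this is sharp for every even $\beta$. When the data are rational, $N(r)$ is either bounded or at least of order $\log\log(1/r)$, and that order occurs. No algorithm decides which alternative holds, the dimension and the degree being part of the input. The numbers $\alpha$ for which $N(r)=r^{-\alpha+o(1)}$ occurs with rational data are exactly the nonnegative limits of computable sequences of rationals. The examples behind the last three assertions are polynomials, with no constraints.

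## § 1. Introduction

The filled function method of Ge [1, 2] looks for a global minimizer by passing from one basin to another. For the problem

$$\min_x f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\le m'),\qquad c_i(x)\ge0\ \ (m'<i\le m), \tag{1.1}$$

it works with the exact penalty function (0.1). Since this function is not smooth, basins are defined in [1] by straight segments on which $F$ decreases. One segment is allowed for the S-basin, and any finite number for the basin.

Lemma 3 of [1] asserts that the S-basin of an isolated minimizer contains a ball around it. This already fails for $F=x_1^2+\mu|x_2-x_1^2|$ with $\mu>2$. Indeed

$$F(st,st^2)=t^2\bigl(s^2+\mu s(1-s)\bigr) \tag{1.2}$$

has negative derivative at $s=1$, so no point $(t,t^2)\ne0$ is in the S-basin of the origin. It is natural to ask whether some fixed number of segments would do instead, and if not, how fast the number grows near the minimizer.

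The closest earlier result known to us is due to Jarre [3], who gave quartic polynomials on which every polygonal descent path from a certain point has exponentially many segments. There the dimension grows, whereas here one function is fixed and the starting point tends to the minimizer. Sorea [4] studied the nonconvex level curves near a strict minimum of a polynomial in two variables. Connectivity of semialgebraic sets by polygonal paths, and the undecidability of termination of transitive closures, have been studied in database theory [5, 6]. Our undecidability proof reduces from a theorem of Blondel, Bournez, Koiran and Tsitsiklis [7]. Growth exponents have been characterized by computability in symbolic dynamics [8].

Section 2 proves the bounds that hold for all polynomial data. Section 3 constructs a polynomial whose descent routes imitate the paths of a given semialgebraic graph, and derives the remaining results from it. Section 4 contains some final remarks.

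Throughout, $f$ and the $c_i$ are polynomials, and $m=0$ is allowed. We call $F$ *rational* if their coefficients and the $\mu_i$ are rational. The letters $c,C$ denote positive constants which may depend on $F$. Standard facts on semialgebraic sets are used as in [9, 10].

## § 2. The Depth of a Basin of a Nonsmooth Function

Let $x^*$ be a strict local minimizer of $F$.

**Definition 1.** *The segment from $x$ to $x'\neq x$ is a descent segment if $F(x+t(x'-x))$ is strictly decreasing for $0\le t\le1$. A route is a finite chain of descent segments. We write $\ell(x)$ for the least number of segments in a route from $x$ to $x^*$, with $\ell(x)=\infty$ if there is none.*

The S-basin and the basin of [1], taken as large as possible, are the sets $\{\ell\le1\}$ and $\{\ell<\infty\}$.

**Definition 2.** *The depth of the basin at radius $r$ is*

$$N(r)=\sup\{\ell(x):\|x-x^*\|=r\}. \tag{2.1}$$

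*The depth is bounded if $N(r)=O(1)$ as $r\to0$.*

Expanding the absolute values and maxima in (0.1) gives $F=\max_j f_j$ for finitely many polynomials $f_j$. We call $f_j$ *active* at $x$ if $f_j(x)=F(x)$. Until the end of the proof of Theorem 1 we take $x^*=0$ and $F(0)=0$. By the Łojasiewicz inequality there are a closed ball $B$ around $0$ and $\beta\ge2$ such that

$$F(x)\ge c\|x\|^\beta\qquad(x\in B). \tag{2.2}$$

Let $K\ge1$ bound the norms of the Hessians of the $f_j$ on $B$.

**Lemma 1.** *Suppose one polynomial $f_i$ is active at both $x,x'\in B$, and $F(x)-F(x')>3K\|x-x'\|^2$. Then the segment from $x$ to $x'$ is a descent segment.*

*Proof.* Put $g_j(t)=f_j(x+t(x'-x))$ and $\delta=K\|x-x'\|^2$, so that $|g_j''|\le\delta$. By the mean value theorem $g_i'<-3\delta$ somewhere, and hence $g_i'<-2\delta$ on $[0,1]$.

Suppose $g_j$ is active at an interior point. Then $g_j-g_i$ is nonnegative there and nonpositive at both ends, so its derivative has a zero. Hence $g_j'\le g_i'+2\delta<0$ on $[0,1]$. Thus on the open segment $F$ is a maximum of finitely many strictly decreasing functions, and the lemma follows by continuity.

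The next lemma rests on the uniform Yomdin–Gromov theorem ([11, § 5]; see also [12]), which says the following. For a semialgebraic family of nonempty subsets of $[-1,1]^n$ there is an integer $k$ such that each member is the union of the images of $k$ maps of class $C^1$ on an open unit cube, with partial derivatives bounded by $1$. These maps can be taken to depend semialgebraically on the parameter.

**Lemma 2.** *Let $n\ge2$ and $X_h=\{x\in B:F(x)=h\}$. There are $h_0>0$ and semialgebraic maps $\phi_1,\dots,\phi_k:[0,1]^n\times(0,h_0)\to B$ with the following properties for $0<h<h_0$.*

(i) *$X_h$ is connected, and is the union of the sets $X_h^i=\phi_i([0,1]^n,h)$.*

(ii) *For $h/2\le h'\le h$,*

$$\|\phi_i(t,h)-\phi_i(t',h')\|\le Ch^{1/\beta}\Bigl(\|t-t'\|+\frac{h-h'}{h}\Bigr). \tag{2.3}$$

*Proof.* By Hardt's triviality theorem, for small $h_0$ the set $U=\{x\in B:0<F(x)<h_0\}$ is homeomorphic to $X_h\times(0,h_0)$, with $F$ as the second coordinate. Every component of $U$ therefore accumulates at $0$. But $U$ contains a punctured ball, which is connected. Hence $U$ and $X_h$ are connected.

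Let $R(h)=\max_{X_h}\|x\|$, which is $O(h^{1/\beta})$ by (2.2). Apply the Yomdin–Gromov theorem to the sets $X_h/R(h)$. Rescale the maps, add dummy variables, and extend to the closed cube by continuity. This gives (i), and (2.3) for $h'=h$.

It remains to vary $h$. Fix $\phi=\phi_i$ and put

$$A(h)=\sup_{t,\ h/2\le h'<h}\frac{\|\phi(t,h)-\phi(t,h')\|}{h-h'}\in[0,\infty]. \tag{2.4}$$

Choose semialgebraic $t(h)$ and $h'(h)$ at which the quotient is at least $\frac12\min(A(h),1/h)$. The semialgebraic curves $t(h)$ and $\gamma(h)=\phi(t(h),h)$ are $O(1)$ and $O(h^{1/\beta})$. By their Puiseux expansions they are smooth for small $h$, with derivatives $O(h^{-1})$ and $O(h^{1/\beta-1})$. Now

$$\phi(t(h),h)-\phi(t(h),h')=[\gamma(h)-\gamma(h')]+[\phi(t(h'),h')-\phi(t(h),h')].$$

Both brackets are $O(h^{1/\beta-1}(h-h'))$, the second by the case already proved. The chosen quotient is therefore $O(h^{1/\beta-1})=o(1/h)$. Hence $A(h)=O(h^{1/\beta-1})$, and (2.3) holds after decreasing $h_0$.

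**Theorem 1.** *If $F(x)-F(x^*)\ge c\|x-x^*\|^\beta$ near $x^*$, with $\beta\ge2$, then $N(r)=O(r^{2-\beta})$. In particular, the basin of every strict local minimizer is a neighbourhood of it, and quadratic growth implies bounded depth.*

*Proof.* On each ray from $0$ the semialgebraic function $F$ is strictly increasing at first. This settles $n=1$. Let $n\ge2$.

We first join any point $\phi_i(t,h)$ of $X^i_h$ to any point $\phi_i(t',h/2)$ of $X^i_{h/2}$. Put

$$\gamma(s)=\phi_i\bigl(t+s(t'-t),\,h-sh/2\bigr),\qquad0\le s\le1. \tag{2.5}$$

Then $F(\gamma(s))=h-sh/2$, and by (2.3) $\gamma$ has Lipschitz constant $\Lambda=Ch^{1/\beta}$. The sets $\{s:f_j\text{ is active at }\gamma(s)\}$ are closed and belong to a fixed semialgebraic family. So $[0,1]$ splits into a bounded number of closed intervals, on each of which one polynomial is active throughout. Subdivide these into intervals of length less than $h/(6K\Lambda^2)$. By Lemma 1 the corresponding chords of $\gamma$ are descent segments. Their number is

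$$O(1+\Lambda^2/h)=O(h^{2/\beta-1}). \tag{2.6}$$

For small $h$, whether $X^i_h$ meets $X_h^j$ does not depend on $h$. The graph of these intersections is connected, because $X_h$ is connected and the $X^i_h$ are compact. The initial part of a fixed ray meets $X_h$ in a point $x_h$ with $\ell(x_h)=1$, and there is an index $i_0$ such that $x_h\in X_h^{i_0}$ for all small $h$.

Given $x\in X_h$, take a path in the intersection graph from a set containing $x$ to the set with index $i_0$. Apply (2.5) in each set of this path in turn, halving the level each time. End each passage in the intersection with the next set, and the last one on the ray. There are at most $k$ passages, so (2.6) and (2.2) give

$$\ell(x)\le CF(x)^{2/\beta-1}\le C\|x\|^{2-\beta}.$$

The proof is complete.

Quadratic growth holds under the usual second order sufficient conditions for (1.1), when each $\mu_i$ exceeds the absolute value of its multiplier. In that case Lemma 3 of [1] becomes true once one segment is replaced by a bounded number.

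The exponent in Theorem 1 is sharp. For even $\beta\ge4$ consider

$$F=x_1^\beta+|x_2-x_1^2|, \tag{2.7}$$

which satisfies (2.2). A route from $(t,t^2)$ stays in $|x_1|\le t$. Suppose one of its segments, parametrized by $[0,1]$, changes $x_1$ by $\delta$. On a subinterval of length $1/3$ the sign of $x_2-x_1^2$ does not change, and there $|F''|\ge\delta^2$ if $t$ is small. As $F'\le0$, the segment lowers $F$ by at least $\delta^2/18$. A route to $0$ with $k$ segments therefore satisfies

$$t^2\le\Bigl(\sum|\delta_i|\Bigr)^2\le k\sum\delta_i^2\le18k\,t^\beta .$$

Thus $N(r)\ge cr^{2-\beta}$.

For rational data the depth cannot tend to infinity arbitrarily slowly.

**Theorem 2.** *If $F$ is rational, then either the depth is bounded, or*

$$N(r)\ge c\log\log(1/r)\quad\text{for all small }r. \tag{2.8}$$

*Proof.* The strict local minimizers form a countable semialgebraic set defined over $\mathbb Q$, hence a finite set of algebraic points. So $x^*$ is defined by a fixed quantifier-free formula with integer coefficients. The same is true of the relation "$x=x'$, or the segment from $x$ to $x'$ is a descent segment".

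The set $E_k=\{r>0:N(r)>k\}$ is therefore defined by a formula with two blocks of quantifiers. An existential block of $2n$ variables gives $x^*$ and the starting point. A universal block of $O(k)$ variables gives the vertices of the route. The formula contains $O(k)$ integer polynomials of bounded degree and height.

We use effective quantifier elimination [10, Theorem 14.16]. For one free variable, two blocks of sizes $k_1,k_2$, and polynomials of bounded degree and height, it gives an equivalent quantifier-free formula whose integer coefficients have $2^{O(k_1k_2)}$ bits. Here this is $2^{O(k)}$ bits. By Cauchy's bound, the nonzero polynomials in that formula have no root in $(0,2^{-2^{Ck}})$.

If the depth is unbounded, every $E_k$ accumulates at $0$, and so contains this whole interval. This gives (2.8).

## § 3. The Construction and Its Consequences

We first state the theorem, then describe the polynomial and explain its terms. Let $Q$ be $[0,1]^d$ or $[-1,1]^d$.

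**Definition 3.** *A graph family is a family of symmetric relations $\Gamma_\lambda\subset Q\times Q$, $0<\lambda<1$, whose elements are called edges, such that:*

(i) *the condition $(\xi,\eta)\in\Gamma_\lambda$ is a finite union of systems of weak polynomial inequalities in $(\lambda,\xi,\eta)$ with rational coefficients;*

(ii) *for some integer $L\ge1$, every pair with $\|\xi-\eta\|\le\lambda^L$ is an edge.*

*We write $D(\lambda)$ for the greatest graph distance from a point of $Q$ to $0$.*

By (ii) every vertex has a loop, and $1\le D(\lambda)=O(\lambda^{-L})$.

**Theorem 3.** *From a graph family one can compute a polynomial $F$ with rational coefficients, which is a sum of squares and vanishes only at $0$, such that for all small $r$ the depth at $0$ satisfies*

$$\frac15\min_{r/4\le\lambda\le2r}D(\lambda)\ \le\ N(r)\ \le\ 6+2\max_{r/4\le\lambda\le2r}D(\lambda). \tag{3.1}$$

The construction is as follows.

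**1.** Add the inequality $\lambda\ge0$ to each system in (i), and adjoin the mirror images of the systems under $\lambda\to-\lambda$. Repeating inequalities if necessary, we obtain polynomials $g_{ij}(\lambda,\xi,\eta)$, $i\le I$, $j\le J$. For $0<|\lambda|<1$, a pair in $Q\times Q$ is an edge of $\Gamma_{|\lambda|}$ exactly when, for some $i$, all $g_{ij}\ge0$. Put

$$\rho(\lambda,\xi,\eta,\omega)=\prod_i\sum_j(g_{ij}-\omega_j^2)^2,\qquad V(\lambda,\xi,\eta)=\min_i\max_j\max(0,-g_{ij}). \tag{3.2}$$

For every edge there is an $\omega=O(1)$ with $\rho=0$. Moreover $V^{2I}\le\rho$, and $V$ is Lipschitz on $[-1,1]\times Q\times Q$.

**2.** Choose an integer $M$ such that, for all small $\lambda>0$ and all $\xi,\eta\in Q$,

$$V(\lambda,\xi,\eta)\le\lambda^M\ \Longrightarrow\ \operatorname{dist}\bigl((\xi,\eta),\Gamma_\lambda\bigr)<\lambda^L/3. \tag{3.3}$$

Such an $M$ exists. The pairs violating the conclusion form a compact set, and the minimum of $V$ on it (taken as $1$ if the set is empty) is a positive semialgebraic function of $\lambda$. Tarski's decision procedure finds $M$ by trial.

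**3.** Let $\pi:\mathbb R^d\to Q$ apply $t\mapsto2t/(1+t^2)$ to each coordinate, or the square of this function if $Q=[0,1]^d$. Then $\pi$ is Lipschitz, $\pi(0)=0$, and $\pi([-1,1]^d)=Q$. With $\kappa=2\deg\rho$, define the polynomial

$$H=\Bigl[\tau\prod_{k=1}^d(\tau^2+u_k^2)(\tau^2+v_k^2)\Bigr]^{\kappa}\rho\bigl(\lambda,\pi(u/\tau),\pi(v/\tau),w/\tau\bigr). \tag{3.4}$$

**4.** Put $p=\kappa(4d+1)+4I+14$ and $q=3p$. Choose an even integer $\nu>\max(L,M,4q)$.

**5.** The variables are $x=(\lambda,a,u,v,w,y,z)$, where $\lambda,a,z\in\mathbb R$, $u,v\in\mathbb R^d$, $w\in\mathbb R^J$ and $y\in\mathbb R^{6d+2}$. Put $\tau=\lambda^\nu$, $b=\tau-a$, and

$$\Phi=\bigl(au,\ \lambda au,\ \lambda^2au,\ bv,\ \lambda bv,\ \lambda^2bv,\ a\|u\|^2,\ b\|v\|^2\bigr), \tag{3.5}$$

$$F=\tau^{2p}+z^2+\|y-\Phi\|^2+\|u\|^{2q}+\|v\|^{2q}+\|w\|^{2q}+(abH)^2+(ab)^{2q}. \tag{3.6}$$

This is a sum of squares, and it vanishes only at $0$.

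The vectors $u$ and $v$ are two registers, each encoding a vertex through $\pi$. At a low level of $F$, the term $\|y-\Phi\|^2$ permits only segments on which $\Phi$ is nearly affine. This locks $u$ unless $a\approx0$, locks $v$ unless $b\approx0$, and locks $\lambda$ until the vertex $0$ is reached. The term $(abH)^2$ lets $a$ pass between $0$ and $\tau$ only when the registers encode an edge. The variable $z$ holds a reserve, which is spent to make each move a strict descent.

Theorem 3 follows from the next two lemmas, in which $r$ is small.

**Lemma 3.** *Let $\lambda_0=(r^2-r^\nu)^{1/2}$. There is a point of norm $r$ from which every route to the ball $\|x\|\le r/2$ has at least $D(\lambda_0)/5$ segments.*

*Proof.* Put $\tau_0=\lambda_0^\nu\sim r^\nu$, and let $\xi^0$ be a vertex at distance $D(\lambda_0)$ from $0$. Take

$$\lambda=\lambda_0,\quad a=\tau_0,\quad v=0,\quad y=\Phi,\quad z=0,$$

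and take $u\in[-\tau_0,\tau_0]^d$ with $\pi(u/\tau_0)=\xi^0$. Choose $w$ so that $\|x\|=r$, which requires $\|w\|^2=r^\nu-O(\tau_0^2)$. Then $F\le2\tau_0^{2p}$. On any route from this point all the variables are therefore $O(1)$, and

$$\|y-\Phi\|\le2\tau_0^p,\qquad|abH|\le2\tau_0^p. \tag{3.7}$$

Consider a route to the smaller ball with $k$ segments. We may assume $k\le1/\tau_0$, since $D(\lambda_0)\le1/\tau_0$.

Parametrize a segment by $[0,1]$, and denote its increments by $\Delta$. The function $y$ is affine, and $\Phi-y$ is a polynomial of bounded degree. So (3.7) and Markov's inequality give $\Phi''=O(\tau_0^p)$. For $g=au$ or $g=bv$ we have the identities

$$(\lambda^2g)''-2\lambda(\lambda g)''+\lambda^2g''=2(\Delta\lambda)^2g,$$

$$(b\|v\|^2)''-2v^T(bv)''+\|v\|^2b''=2b\|\Delta v\|^2,$$

and the second also holds for $a,u$. Since $a''=0$ and $b''=O((\Delta\lambda)^2)$, at every point of the segment

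$$(\Delta\lambda)^2(\|au\|+\|bv\|)=O(\tau_0^p), \tag{3.8}$$

$$|a|\,\|\Delta u\|^2+|b|\,\|\Delta v\|^2=O\bigl(\tau_0^p+(\Delta\lambda)^2\bigr). \tag{3.9}$$

The route changes $\lambda$ by at least $r/4>k\tau_0^5$. Hence there is a first segment with $|\Delta\lambda|>\tau_0^5$. Keep only the part of the route before that segment, which may be a single point. On this part

$$|\lambda-\lambda_0|\le\tau_0^4,\qquad|\tau-\tau_0|\le\tau_0^4. \tag{3.10}$$

Cut it into at most $2k$ straight pieces of two types. On the first type $a\ge\tau_0/2$, and we call $\pi(u/\tau_0)$ the current vertex. On the second type $a\le\tau_0/2$, so that $b\ge\tau_0/3$, and we call $\pi(v/\tau_0)$ the current vertex.

The current vertex starts at $\xi^0$. By (3.9) it moves by $O(\tau_0^{7/2})$ within one piece, and hence by $O(\tau_0^{5/2})$ within all the pieces together. By (3.8), applied at the start of the first discarded segment, its final value is $O(\tau_0^{p-12})=O(\tau_0^2)$.

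Where the type changes, $a=\tau_0/2$ and $ab\ge\tau_0^2/6$. The bracket in (3.4) is at least $\tau^{4d+1}$. So (3.7) gives $\rho=O(\tau_0^{4I})$, and therefore

$$V\bigl(\lambda,\pi(u/\tau),\pi(v/\tau)\bigr)=O(\tau_0^2).$$

By (3.10), replacing $\lambda,\tau$ by $\lambda_0,\tau_0$ changes the arguments by $O(\tau_0^2)$. The resulting value of $V$ is at most $\tau_0\le\lambda_0^M$. By (3.3), the current vertices before and after the change lie within $\lambda_0^L/3$ of the two ends of an edge.

We thus obtain at most $2k$ edges of $\Gamma_{\lambda_0}$. The gaps between consecutive edges, and the gaps to $\xi^0$ and to $0$, have length at most $2\lambda_0^L/3+O(\tau_0^2)\le\lambda_0^L$. So they are edges too. Hence $D(\lambda_0)\le4k+1\le5k$.

**Lemma 4.** *If $\|x\|=r$, then $\ell(x)\le6+2\max_{r/4\le\lambda\le2r}D(\lambda)$.*

*Proof.* Put $e=y-\Phi$ and $G=F-z^2$. We use two preparatory moves, omitting a move whenever it is trivial.

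*Move A.* Move $a$ to the nearer of $0$ and $\tau$, keeping $\lambda,u,v,w,e,z$ fixed. This is a straight segment, because $\Phi$ is affine in $a$. It is a descent segment, because $|ab|$ decreases strictly and $H$ does not involve $a$. The variable $y$ changes by $O(r^2)$.

*Move B.* Let $K\ge1$ bound the Hessian of $G$ on the unit ball, and put $\delta=\|\nabla G\|^2/(10K)$. Move the variables other than $z$ by $-\nabla G/(10K)$. Since $\nabla G(0)=0$, this step has length at most $\|x\|/10$. Along it $G'\le-0.9\delta$. If $z^2<\delta/4$, simultaneously increase $|z|$ linearly to $\sqrt\delta/2$, which adds at most $\delta/2$ to the derivative. We obtain a descent segment, at the end of which

$$z^2\ge c\|\nabla F(x)\|^2, \tag{3.11}$$

where $x$ is its starting point.

We also need the estimate

$$\|\nabla F\|\ge F\quad\text{at all points near }0\text{ with }ab=0. \tag{3.12}$$

Give $\lambda$ weight $1$, give $a,u,v,w,z$ weight $\nu$, and give each component of $y$ the weight of the corresponding component of $\Phi$. Every term of (3.6) except $(abH)^2$ is nonnegative and weighted homogeneous of positive degree. The exceptional term vanishes with its gradient when $ab=0$. Euler's identity then gives $F\le C\|x\|\|\nabla F\|$, which proves (3.12).

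*Case 1: $|\lambda|<r/2$.* Since $\Phi=O(r^2)$, one of $a,u,v,w,e,z$ has norm at least $r/4$.

If $|a|\ge r/4$, the derivative of $F$ with respect to $a$, at fixed $e$, has absolute value at least $2q|ab|^{2q-1}|b-a|\ge cr^{4q}$. Hence $\|\nabla F\|\ge cr^{4q}$, and we make move B. Otherwise we make move A, after which $F\ge cr^{2q}$, and then move B. In both cases (3.11) and (3.12) give $z^2\ge cr^{8q}$, and still $|\lambda|<r$.

Now make move A, and then move $y$ to $\Phi$. At this point $\tau,a,b,y$ are $O(r^\nu)$. Move $(\lambda,a,y)$ linearly to $0$ while halving $z$. On this segment

$$G'=O(r^{2\nu}),\qquad(z^2)'\le-cr^{8q},$$

so it is a descent segment, because $\nu>4q$. On the segment from its end to the origin, $F=z^2+\|u\|^{2q}+\|v\|^{2q}+\|w\|^{2q}$ decreases. At most six segments have been used.

*Case 2: $|\lambda|\ge r/2$.* Make the moves A, B, A. Then $r/4\le|\lambda|\le2r$, and $\tau$ has changed by at most a constant factor. By (3.11), (3.12) and $F\ge\tau^{2p}$, the present value $z_0$ of $z$ satisfies $z_0^2\ge c\tau^{4p}$.

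If $a=\tau$, call $u$ the held register and $v$ the free one. If $a=0$, exchange these names. Let $\xi_0$ be the image under $\pi$ of the held register divided by $\tau$. Choose a path $\xi_0,\dots,\xi_k=0$ in $\Gamma_{|\lambda|}$ with $k=D(|\lambda|)$ or $k=D(|\lambda|)+1$, padding it with loops. Choose the parity of $k$ so that $k$ switches of $a$ between $0$ and $\tau$ end at $a=0$.

For $i=1,\dots,k$ make the following two moves, keeping $\lambda$ and $e$ fixed.

a. Set the free register to $\tau\tilde\xi_i$, where $\tilde\xi_i\in[-1,1]^d$ and $\pi(\tilde\xi_i)=\xi_i$, taking $\tilde\xi_k=0$. At the same time set $w=\tau\omega$, with $\omega=O(1)$ chosen so that $H=0$ at the end.

b. Move $a$ to the other end of $[0,\tau]$. This exchanges the held and free registers.

On both moves $\Phi$ is affine, so they are straight segments, and on both $abH=0$. In move a, $G$ is convex along the segment, so its derivative is at most its final value, which is $O(\tau^{2q-1})$. In move b, $G'=O(\tau^{4q})$.

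During each of these $2k$ moves, decrease $|z|$ linearly by $|z_0|/(4k)$. As $k=O(1/\tau)$, this gives

$$(z^2)'\le-z_0^2/(4k)\le-c\tau^{4p+1}.$$

Since $2q-1>4p+1$, all the moves are descent segments.

At the end $a=0$ and $v=0$. On the segment from there to the origin, $\Phi=0$ and $ab=0$, so $F$ decreases strictly. The total number of segments is at most $2k+4\le2D(|\lambda|)+6$. This proves the lemma, and with it Theorem 3.

We now apply Theorem 3 to three graph families. Edges are always taken in both directions. The first family shows that Theorem 2 is sharp.

**Theorem 4.** *There is a polynomial with rational coefficients, having a strict minimum at $0$, for which*

$$c\log\log(1/r)\le N(r)\le C\log\log(1/r)\quad\text{for all small }r.$$

*Proof.* On $Q=[0,1]$ take the edges $\eta=\xi^2/2$ and $|\xi-\eta|\le\lambda$. After $k$ steps of the first kind, any vertex is at most $2^{1-2^k}$. Hence $D(\lambda)\le\log_2\log_2(2/\lambda)+2$.

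Conversely, a vertex within distance $k$ of $0$ is at most $2\lambda^{2^{-k}}$. For the induction step put $t=\lambda^{2^{-k-1}}$, so that $\lambda\le t^2$. A neighbour of a vertex $\xi\le2t^2$ is at most $\min(1,\max(2t,3t^2))\le2t$. Applying the bound to the vertex $1$ gives $D(\lambda)\ge\log_2\log_2(1/\lambda)$. Now use (3.1).

**Theorem 5.** *No algorithm decides whether the depth at $0$ is bounded, given a polynomial with rational coefficients, in any number of variables, which is a sum of squares vanishing only at $0$.*

*Proof.* For a rational $d\times d$ matrix $A$, let $T(\xi)=\sigma(A\xi)$, where $\sigma$ projects each coordinate onto $[-1,1]$. By [7] it is undecidable whether $T$ is nilpotent, that is, whether $T^k\equiv0$ for some $k$.

On $Q=[-1,1]^d$ take the edges $\eta=T(\xi)$ and $\|\xi-\eta\|\le\lambda$, and compute $F$ by Theorem 3. If $T^k\equiv0$, then $D\le k$ and the depth is bounded.

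Conversely, suppose the depth is bounded. By (3.1) there is a $k$ such that $D(\lambda)\le k$ along a sequence $\lambda\to0$. By compactness every $\xi\in Q$ is then the end of a chain $0=\xi_0,\dots,\xi_k=\xi$ in which consecutive points are equal, or one is the image of the other under $T$. Since $T(0)=0$, induction gives $T^i(\xi_i)=0$. Thus $T^k=0$ on $Q$, and $T^{k+1}\equiv0$ on $\mathbb R^d$.

For a given $k$, Tarski's procedure decides whether $N(r)\le k$ for all small $r$. So Theorem 5 also shows that no computable function of $F$ bounds the depth in all the cases where it is bounded.

A real number is *limit computable* if it is the limit of a computable sequence of rationals. The following lemma uses the standard simulation of machines by piecewise affine maps [13].

**Lemma 5.** *Let $\theta\in(0,1]$ be limit computable. There are a continuous piecewise affine map $S$ of a cube $[0,1]^{d'}$ into itself, with rational data, and a rational point $\zeta^0$, such that the first coordinates $\theta_j$ of the points $S^j(\zeta^0)$ are positive and tend to $\theta$.*

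*Proof.* Take a computable sequence of dyadic rationals in $(0,1)$ tending to $\theta$. A counter machine [14] can run forever and list the binary digits of each term, from the last digit to the first. Give the machine two real registers $Y,Z$, initially $1,0$, and the additional instructions

$$Z\leftarrow Z/2,\qquad Z\leftarrow(Z+1)/2,\qquad(Y,Z)\leftarrow(Z,0).$$

It can then make $Y$ run through the sequence.

Use $Y$ as the first coordinate and $Z$ as the second. Encode a counter with value $k$ by $2^{-k}$, and the instructions by distinct rationals in $[0,1]$. A zero test now distinguishes $\{1\}$ from $[0,\frac12]$. Thus the configurations lie in finitely many disjoint closed rational boxes, on each of which one step of the machine is a rational affine map into the cube. Extend this map piecewise affinely over a rational triangulation of the cube in which the boxes are subcomplexes.

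**Theorem 6.** *For a real number $\alpha$ the following are equivalent.*

(i) *Some rational $F$ has a strict local minimizer with $N(r)=r^{-\alpha+o(1)}$ as $r\to0$.*

(ii) *The same holds for a polynomial $F$ with rational coefficients.*

(iii) *$\alpha$ is nonnegative and limit computable.*

*Proof.* Clearly (ii) implies (i). Assume (i). By Theorem 1, $N(2^{-j})$ is a positive integer for all large $j$, and Tarski's procedure computes it. Since $j^{-1}\log_2N(2^{-j})\to\alpha$, (iii) follows.

Assume (iii), and apply Lemma 5 with $\theta=2^{-\alpha}$. On the vertices $(\xi,s,t,\zeta)\in[0,1]^{3+d'}$ take the following edges.

a. Join $(\xi,s,t,\zeta)$ to $(\xi,s\chi,t/2,S(\zeta))$, where $\chi=\max(\zeta_1,\min(1,2-t/\lambda))$.

b. If $t\le\lambda$, join $(\xi,s,t,\zeta)$ to $(\max(\xi-s,0),1,1,\zeta^0)$.

c. Join $(0,1,1,\zeta^0)$ to $0$.

d. Join all pairs at distance at most $\lambda^L$, where $L$ is chosen below.

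After denominators are cleared, this is a graph family.

Put $k=\lceil\log_2(1/\lambda)\rceil$. After $k$ forward steps of type a we have $t\le\lambda$, and $s$ no longer changes. Denote its final value by $\bar s$, regarded as a function of the starting vertex. This function is the product of $s$ and $k$ factors in $[0,1]$. The $j$-th factor has Lipschitz constant at most $\Lambda^j+1/\lambda$, where $\Lambda\ge1$ is a Lipschitz constant of $S$. So for small $\lambda$, $\bar s$ has Lipschitz constant at most $\lambda^{-L_0}$, with $L_0$ independent of $L$. Fix $L>L_0+\alpha$.

At a vertex $(\xi,1,1,\zeta^0)$ the factors are $\theta_0,\dots,\theta_{k-2}$ and one number in $[\theta_{k-1},1]$. The value of $\bar s$ there is therefore

$$s_\lambda=\theta^k2^{o(k)}=\lambda^{\alpha+o(1)}. \tag{3.13}$$

Every vertex reaches one of this form in $k+1$ steps. Each further $k+1$ steps lower $\xi$ by $s_\lambda$, until $\xi=0$. Hence

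$$D(\lambda)\le(k+1)(s_\lambda^{-1}+2)+1. \tag{3.14}$$

For the opposite bound put $\psi=\max(\xi-\bar s,0)$. It takes equal values at the two ends of an edge of type a or c. It changes by at most $s_\lambda$ along an edge of type b. Along an edge of type d it changes by at most $(1+\lambda^{-L_0})\lambda^L$, which is at most $s_\lambda$ for small $\lambda$. Since $\psi(1,0,\dots,0)=1$ and $\psi(0)=0$,

$$D(\lambda)\ge s_\lambda^{-1}. \tag{3.15}$$

By (3.13)–(3.15), $D(\lambda)=\lambda^{-\alpha+o(1)}$, and Theorem 3 gives (ii).

## § 4. Conclusion

For polynomial data, the basin of [1] is a neighbourhood of every strict local minimizer, although the S-basin need not be. The order of growth of $F$ bounds the number of segments, and under quadratic growth a fixed number suffices.

At degenerate minimizers the depth behaves quite differently from the Łojasiewicz exponent, which is rational and can be computed from rational data. Boundedness of the depth is undecidable. Its exponent can be $\sqrt2$, the number $\pi$, or a number whose digits no algorithm produces. By Lemma 3, the lower bounds of Section 3 apply even to routes that only halve the distance to the minimizer. They therefore constrain every method whose steps are descent segments, whatever information it uses.

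The polynomials of Section 3 have high degree and many variables. We have not determined the least dimension in which Theorem 5 holds or in which irrational exponents occur.

## References

[1] Ge, R. P., The theory of filled function method for finding global minimizers of nonlinearly constrained minimization problems, *J. Comput. Math.*, 5, 1987.

[2] Ge, R. P., A filled function method for finding a global minimizer of a function of several variables, *Math. Programming*, 46, 1990.

[3] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, *Optim. Methods Softw.*, 28, 2013.

[4] M.-Ş. Sorea, The shapes of level curves of real polynomials near strict local minima, Proc. ISSAC, 2018.

[5] B. Kuijpers, M. Smits, On expressing topological connectivity in spatial Datalog, in *Constraint Databases and Applications*, Springer, 1997.

[6] F. Geerts, B. Kuijpers, On the decidability of termination of query evaluation in transitive-closure logics for polynomial constraint databases, *Theoret. Comput. Sci.*, 336, 2005.

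[7] V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. System Sci.*, 62, 2001, 442–462.

[8] T. Meyerovitch, Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical classes of real numbers, *Invent. Math.*, 184, 2011.

[9] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[10] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[11] J. Pila, A. J. Wilkie, The rational points of a definable set, *Duke Math. J.*, 133, 2006.

[12] N. Bhardwaj, L. van den Dries, On the Pila–Wilkie theorem, arXiv:2010.14046.

[13] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.*, 132, 1994.

[14] M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
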